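# Multi-Fidelity Black-Box Optimization with Multiscale Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a black-box function from biased evaluations of varying cost, in the hierarchical-partition model of Sen, Kandasamy and Shakkottai (2018). Existing guarantees charge for every near-optimal cell. If bias $\epsilon$ costs $\epsilon^{-\alpha}$, the best known simple regret at budget $\Lambda$ is $\Lambda^{-1/(d+\alpha)}$ up to logarithms, where $d$ is the near-optimality dimension. We show that, up to a subpolynomial factor, one need only pay for the largest *homogeneous* family of near-optimal cells that contains the optimum. This replaces $d$ by a dimension $d_\circ\le d$, with no further assumption on the function. Our algorithm is deterministic and knows neither the smoothness nor the bias. For every function, we prove that the new exponent is optimal over the functions whose near-optimal sets embed into its own. For an explicit Lipschitz function of $n$ variables, $d=(2n+1)/4$ while $d_\circ=3/4$.

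## 1. Introduction

In black-box optimization, a learner evaluates an unknown function $f:\mathcal X\to\mathbb R$ at points of its choice and then recommends one point. Its *simple regret* is the amount by which that point falls short of the maximum. In hyper-parameter tuning and in simulation, accurate evaluations are expensive, while a short training run or a coarse mesh gives a cheap, biased value. The learner must then divide a cost budget $\Lambda$ among points and *fidelities*.

Sen et al. (2018) formulated this problem for tree search. The domain is split recursively into cells, each with $K$ children. On the depth-$h$ cell containing the maximizer, $f$ is assumed to be within $\nu\rho^h$ of its maximum. Their Theorem 1 gives regret $O(\nu\rho^H)$ from a budget of the form

$$
K\sum_{h<H}(\text{number of near-optimal cells at depth }h)\times(\text{cost of a bias of order }\nu\rho^h).
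\tag{1}
$$

The count is at most about $\rho^{-dh}$, where $d$ is the near-optimality dimension. Their Theorem 2 treats unknown $(\nu,\rho)$. Fiegel et al. (2020) sharpened the resulting rates, removed the need to know the bias, and proved optimality for the worst function with a given $d$.

The count in (1) ignores where the near-optimal cells lie. Suppose a million of them fill one plateau, and the optimal cell stands alone in another branch. A search that divides its effort between the two branches hardly notices the plateau. Near-optimal cells hide the optimum only when their surroundings resemble those of the optimum at every scale. We turn this observation into matching upper and lower bounds.

Our **main contributions** are as follows.

(i) We give a selection rule that replaces the rank of a cell by a vector of ranks, one for each scale. It yields an algorithm for known parameters (Algorithm 1) and one that needs neither the smoothness nor the bias function (Algorithm 2).

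(ii) For arbitrary bias and cost functions, we replace the count in (1) by the size of the largest homogeneous near-optimal family through the optimum, times an explicit overhead (Theorems 1 and 2). If bias $\epsilon$ costs $O(\epsilon^{-\alpha})$, the regret is $O(\Lambda^{-1/\theta})$ for every $\theta>d_\circ+\alpha$. Algorithm 2 also retains the rates of Fiegel et al., including their logarithmic factors.

(iii) We prove a lower bound attached to each individual function (Theorem 3), which shows that $d_\circ+\alpha$ is the exact exponent. We also show that the overhead cannot be reduced to a polynomial in the depth (Theorem 4).

## 2. Related Work

Optimistic search over hierarchical partitions was developed by Bubeck et al. (2011) and Munos (2011). The smoothness assumption used here is due to Grill et al. (2015). Bartlett et al. (2019) obtained parameter-free guarantees by opening the best-ranked cells at each depth. Sen et al. (2018) introduced the multi-fidelity algorithms MFDOO and MFPDOO, and Sen et al. (2019) added noise.

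The closest result to ours is the Kometo algorithm of Fiegel et al. (2020). Without knowing the smoothness or the bias, it attains $\tilde O(\Lambda^{-1/(d+\alpha)})$; their $\alpha$ is the reciprocal of ours. From that paper and from Bartlett et al. we take the harmonic division of the budget among depths, the geometric grid of fidelities, and the final validation step. Our lower bounds also follow Fiegel et al. in defining a function from a subtree and hiding its peak at low fidelities.

For algorithms that must *certify* their error, packing numbers of near-optimal sets are necessary for each Lipschitz function (Bachoc et al., 2021; de Montbrun & Gerchinovitz, 2024). Such algorithms have to inspect every plateau. Simple regret requires no certificate, and we exploit this difference.

Three other ideas are relevant. Kleinberg et al. (2008) characterized cumulative regret on a known metric space by its max-min-covering dimension, which also singles out subsets that are thick everywhere. Our dimension instead concerns the unknown near-optimal sets as seen from the maximizer. Sets with constant branching between selected scales are a standard tool in fractal geometry (Bourgain, 2010; Keleti & Shmerkin, 2019). Finally, our rank vector is the correspondence of Cerlienco & Mureddu (1995) between ordered point sets and monomials, written for a tree; see also Anstee et al. (2002) and Felszeghy et al. (2006). That correspondence is classical. Our contribution is its use as a search rule and the regret bounds that follow.

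## 3. Problem Setting

The function $f:\mathcal X\to\mathbb R$ has a unique maximizer $x^*$, and $f^*=f(x^*)$. A query consists of a point $x$ and a fidelity $z\in[0,1]$. It costs $\lambda(z)$ and returns $f_z(x)$, where $|f_z(x)-f(x)|\le\zeta(z)$.

**Bias and Cost Functions:** The bias $\zeta$ is nonincreasing. The cost $\lambda$ is known, nondecreasing, and normalized so that $\lambda(0)=1$. It need not be bounded. For $b\ge1$, let $z[b]$ be the highest fidelity of cost at most $b$, which we assume exists. Requesting $z[b]$ takes no knowledge of $\zeta$.

**Simple Regret:** An algorithm with budget $\Lambda\ge1$ must spend at most $\Lambda$, whatever answers it receives. If it recommends $x_\Lambda$, its regret is $R_\Lambda=f^*-f(x_\Lambda)$.

### 3.1. Hierarchical Partitions and Assumptions

**Hierarchical Partitions:** The root cell is $\mathcal X$, and each cell is partitioned into $K\ge2$ nonempty children. A cell counts as its own ancestor. Evaluating a cell $v$ means querying a fixed representative $x_v\in v$. We write $v_h^*$ for the depth-$h$ cell containing $x^*$. For the lower bounds only, we assume that any two distinct points lie in different cells at some depth.

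**Assumption 1** (Local Smoothness)**.** *For some $\nu>0$ and $\rho\in(0,1)$, with $\epsilon_h=\nu\rho^h$, we have $f(x)\ge f^*-\epsilon_h$ for all $h\ge0$ and $x\in v_h^*$.*

Let $c_h=\min\{\lambda(z):\zeta(z)\le\epsilon_h\}$, assumed attained and finite. The near-optimal cells at depth $h$ form the set

$$
E_h=E_h(f)=\Big\{v\text{ of depth }h:\ \sup_{x\in v}f(x)\ge f^*-3\epsilon_h\Big\}.
$$

We also put $\kappa=1+\lfloor\log 3/\log(1/\rho)\rfloor$.

**Definition 1.** *The near-optimality dimension is*

$$
d=\limsup_{h\to\infty}\frac{\log|E_h|}{h\log(1/\rho)}.
$$

Sen et al. use the threshold $2\epsilon_h$. This gives the same $d$, because $3\epsilon_h\le2\epsilon_{h-\kappa}$ and a cell has $K^\kappa$ descendants $\kappa$ levels below it.

A *ladder* to depth $h$ is a sequence of integers $0=t_0<t_1<\dots<t_m=h$. Its *steps* are the intervals $[t_{k-1},t_k]$. The *$\ell$-ladder* is $0,\ell,2\ell,\dots,h$, with a possibly shorter last step. The $\infty$-ladder is $0,h$.

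**Definition 2.** *A nonempty set $S$ of depth-$h$ cells is homogeneous for a ladder, with shape $(b_1,\dots,b_m)$, if for each $k$ every depth-$t_{k-1}$ ancestor of a member of $S$ contains exactly $b_k$ depth-$t_k$ ancestors of members of $S$.*

Such a set has $b_1\cdots b_m$ elements. Among sets $S$ with $v_h^*\in S\subseteq E_h$, define:

- $u_h^\ell$, the largest size of one that is homogeneous for the $\ell$-ladder;
- $\bar u_h^\ell$, the largest size of one that is homogeneous for some ladder with steps of length at most $\ell$.

Both equal $1$ when $h=0$. We have $u_h^\ell\le\bar u_h^\ell\le|E_h|$, with equality when $\ell\ge h$, and $\bar u_h^\ell$ is nondecreasing in $\ell$.

**Definition 3.** *The homogeneous dimension is*

$$
d_\circ=\lim_{\ell\to\infty}\ \limsup_{h\to\infty}\frac{\log\bar u_h^\ell}{h\log(1/\rho)}.
$$

**Discussion:** Every function satisfying Assumption 1 has a homogeneous dimension, and $d_\circ\le d$. The requirement $v_h^*\in S$ is what makes $d_\circ$ smaller. At each scale, it forces all of $S$ to branch no more than the near-optimal set branches around the optimum. Section 6 computes $d_\circ$ in two examples.

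## 4. Algorithms

Both algorithms use the same selection rule. Let $A$ be a set of depth-$h$ cells evaluated at one fidelity. Sort it by decreasing observed value, breaking ties arbitrarily, and write $a\preceq v$ if $a$ comes no later than $v$. Let $t_0,\dots,t_m$ be the $\ell$-ladder. For $k=m,m-1,\dots,1$, define

$$
r_k(v)=\#\big\{a\preceq v:\ a,v\text{ have the same depth-}t_{k-1}\text{ ancestor, and }r_i(a)=r_i(v)\text{ for all }i>k\big\}.
$$

We call $r(v)=(r_1(v),\dots,r_m(v))$ the *multiscale rank* of $v$. The operation $\mathrm{Select}_\ell(A,B)$ returns the $B$ cells with the smallest products $r_1(v)\cdots r_m(v)$, or all of $A$ if $|A|\le B$. Ties are again broken arbitrarily.

Cells are thus first ranked within small neighborhoods. In the next larger neighborhood, first-placed cells compete with first-placed cells, second-placed with second-placed, and so on. For instance, take $m=2$ and suppose that $v$ is beaten only by a million cells lying in one other depth-$t_1$ cell. Its ordinary rank is $10^6+1$, but its multiscale rank is $(2,1)$.

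### 4.1. Algorithm with known parameters

**Algorithm 1** Multiscale beam search

1. **Arguments:** $(\nu,\rho)$, $\zeta$, $\lambda$, the partition, a step length $\ell$, a depth $H\ge1$, and integer widths $B_0,\dots,B_{H-1}\ge1$.
2. Set $S_0=\{\mathcal X\}$.
3. For $h=1,\dots,H$:
   - Let $A_h$ be the set of children of cells in $S_{h-1}$, and evaluate them at $z[c_h]$.
   - If $h<H$, set $S_h=\mathrm{Select}_\ell(A_h,B_h)$.
4. Return the representative with the highest observed value in $A_H$.

### 4.2. Algorithm without knowledge of the smoothness or the bias

The second algorithm keeps a set of cells for each step length, depth and fidelity. A selected cell has its children evaluated at the same fidelity, and is itself evaluated at the next fidelity. Put

$$
J=1+\lfloor\log_2\Lambda\rfloor,\qquad
\omega_\infty=\frac12,\qquad
\omega_\ell=\frac1{2\ell(\ell+1)},\qquad
B^\ell_{h,j}=\left\lfloor\frac{\omega_\ell\Lambda}{4KJ^2(h+1)2^j}\right\rfloor .
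$$

The weights $\omega_\ell$ sum to $1$. Only finitely many widths $B^\ell_{h,j}$ are nonzero, so only finitely many of the iterations below have any effect.

**Algorithm 2** Adaptive multiscale beam search

1. **Arguments:** $\lambda$, the partition, $\Lambda$.
2. For each $\ell\in\{\infty,1,2,\dots\}$:
   - For $0\le j<J$, set $S_{0,j}=\{\mathcal X\}$ if $B^\ell_{0,j}\ge1$, and $S_{0,j}=\emptyset$ otherwise.
   - For $h=1,2,\dots$ and $j=0,\dots,J-1$, let $A_{h,j}$ be the union of $S_{h,j-1}$ and the children of cells in $S_{h-1,j}$, where $S_{h,-1}=\emptyset$. Evaluate $A_{h,j}$ at $z[2^j]$ and set $S_{h,j}=\mathrm{Select}_\ell(A_{h,j},B^\ell_{h,j})$.
3. For each $j$, take as a finalist the point with the highest value observed at $z[2^j]$.
4. Evaluate the finalists at $z[\Lambda/(2J)]$ and return the best. If there are none, return any point.

**Remark 1.** *Both algorithms only compare values obtained at the same fidelity. Their guarantees therefore persist if each $f_z$ is passed through an unknown strictly increasing function, as in Fiegel et al. (2020).*

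## 5. Theoretical Results

We first give upper bounds for arbitrary bias and cost functions, then the lower bounds, and finally the resulting exponents. For $h\ge1$, let $m$ be the number of steps of the $\ell$-ladder to depth $h$, and define

$$
Q_h^\ell(W)=\#\big\{(b_1,\dots,b_m)\in\mathbb Z^m:\ 1\le b_k\le K^\ell,\ b_1\cdots b_m\le W\big\},
\qquad w_h^\ell=Q_h^\ell(u_h^\ell).
$$

Set $w_0^\ell=1$. Once $b_1,\dots,b_{m-1}$ are fixed, there are at most $W/(b_1\cdots b_{m-1})$ choices of $b_m$. Summing harmonic series gives

$$
w_h^\infty=|E_h|,\qquad
w_h^\ell\le(1+\ell\log K)^{h/\ell}\,u_h^\ell\quad(\ell<\infty).
\tag{2}
$$

**Theorem 1.** *Under Assumption 1, if $B_h\ge w_h^\ell$ for all $h<H$, then Algorithm 1 has regret at most $3\nu\rho^H$. Its cost is at most $K\sum_{h<H}B_hc_{h+1}$.*

**Theorem 2.** *Algorithm 2 spends at most $\Lambda$. Let $(\nu,\rho)$ be any pair satisfying Assumption 1, let $\ell\in\{\infty,1,2,\dots\}$, and let $H\ge1$. If*

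$$
\Lambda\ \ge\ \frac{8KJ^2}{\omega_\ell}\ \max_{0\le h<H}\ (h+1)\,c_{h+1}\,w_h^\ell,
\tag{3}
$$

*then $R_\Lambda\le5\nu\rho^H$.*

Both theorems are proved in Appendix A.

**Comparison with MFDOO (Sen et al., 2018):** With $\ell=\infty$, Theorem 1 gives the budget (1). With finite $\ell$, it replaces $|E_h|$ by $u_h^\ell$, at an overhead whose exponential rate tends to zero as $\ell$ grows. Unlike MFDOO, Algorithm 1 takes the widths as input. Algorithm 2 needs no such input.

No lower bound can hold for a single function, since an algorithm could simply return its maximizer. We therefore attach to $f$ the functions whose near-optimal sets fit inside those of $f$. For cells $a,b$ of equal depth, let $a\wedge b$ be the depth of their deepest common ancestor.

**Definition 4.** *For an integer $L\ge0$, the class $\mathcal C_L(f)$ consists of the functions $g$ that have a unique maximizer, satisfy Assumption 1 with the same $(\nu,\rho)$, and have the following property. For every $h$, there are a depth $h'$ and a map $\varphi:E_h(g)\to E_{h'}(f)$ that sends the optimal cell of $g$ to that of $f$ and satisfies*

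$$
|\varphi(a)\wedge\varphi(b)-a\wedge b|\le L\qquad\text{for all }a,b\in E_h(g).
$$

Taking $a=b$ shows that $|h-h'|\le L$. Up to the resolution of the cells, $\varphi$ is a bi-Lipschitz embedding for the tree metric. The class contains $f$, and all its members have near-optimality dimension at most that of $f$.

**Theorem 3.** *Let $f$ satisfy Assumption 1, let $\ell<\infty$, and let $H\ge1$. For every randomized algorithm with budget $\Lambda\le c_{H+1}\bar u_H^\ell(f)$, there are $g\in\mathcal C_{\ell+\kappa}(f)$ and approximations $(g_z)$ obeying the bias function $\zeta$ for which*

$$
\Pr\big(R_\Lambda\ge\nu\rho^{H+1}\big)\ge\tfrac12 .
$$

*This holds even if the algorithm knows $f$, $\nu$, $\rho$ and $\zeta$.*

The next result shows that the counting function $Q$ is inherent in the problem.

**Theorem 4.** *Fix $(\nu,\rho)$ and positive integers $\ell,m,W$, and let $H=m\ell$. For every randomized algorithm with budget $\Lambda\le c_{H+1}Q_H^\ell(W)$, there is an instance satisfying Assumption 1, with $u_h^\ell\le K^\kappa W$ for all $h$, on which $\Pr(R_\Lambda\ge\nu\rho^{H+1})\ge1/2$.*

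Take $m$ fixed, $W=K^\ell$ and $\ell\to\infty$. The classical divisor estimate gives $Q_H^\ell(W)\sim W(\log W)^{m-1}/(m-1)!$, which has order $WH^{m-1}$. Since $m$ is arbitrary, no algorithm satisfies Theorem 1 or 2 with $w_h^\ell$ replaced by $u_h^\ell$ times a fixed polynomial in $h$. Theorems 3 and 4 are proved in Appendix B.

We now specialize the cost.

**Assumption 2.** *For some $a>0$ and $\alpha\ge0$, we have $c_h\le a\rho^{-\alpha h}$ for all $h$.*

**Motivation:** Sen et al. derive two cost conditions from the convergence of gradient methods. Their geometric condition $c_h\le\gamma^{-h}$, with $\gamma\in(\rho,1)$, corresponds to $\alpha=\log\gamma/\log\rho<1$. Their linear condition $c_h=O(h)$ implies Assumption 2 for every $\alpha>0$.

**Corollary 1.** *Let $f$ satisfy Assumption 1 and have homogeneous dimension $d_\circ$.*

*(i) Under Assumption 2, for every $\theta>d_\circ+\alpha$ and every $L$, Algorithm 2 has regret $O(\Lambda^{-1/\theta})$ uniformly over $\mathcal C_L(f)$. In particular, this holds for $f$. The implied constant depends on $\lambda$ and $\zeta$ only through $a$ and $\alpha$.*

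*(ii) Suppose that $c_h\ge a'\rho^{-\alpha h}$ for all $h$ and some $a'>0$. For every $0<\theta<d_\circ+\alpha$, there is an $L$ such that no randomized algorithm has expected regret $O(\Lambda^{-1/\theta})$ uniformly over $\mathcal C_L(f)$ and the admissible approximations.*

The proof is in Appendix C.

**Comparison with MFPDOO and Kometo:** The table lists the exponent $\theta$ in the rate $\Lambda^{-1/\theta}$, ignoring subpolynomial factors. Smaller is better.

| Algorithm | Needs $\zeta$ | Linear cost | Geometric cost |
|---|---|---|---|
| MFPDOO (Sen et al., 2018) | yes | $d$ | $d+1$ |
| Kometo (Fiegel et al., 2020) | no | $d$ | $d+\alpha$ |
| Algorithm 2 | no | $d_\circ$ | $d_\circ+\alpha$ |

The subpolynomial overhead never makes our guarantee worse than Kometo's. If $|E_h|\le C\rho^{-dh}$, then (3) with $\ell=\infty$ holds as soon as $\Lambda\ge16KJ^2Hc_HC\rho^{-dH}$. Up to constants, this gives the rates in Theorem 3 of Fiegel et al. Their lower bound concerns the worst function with a given $d$, so it is consistent with Corollary 1.

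## 6. Examples

The homogeneous dimension can be bounded by counts taken around the optimum. For $s\le t\le h$, let $N_h(s,t)$ be the number of depth-$t$ cells inside $v_s^*$ that contain a cell of $E_h$.

**Proposition 1.** *For every ladder $t_0,\dots,t_m$ to depth $h$ and every finite $\ell$,*

$$
\bar u_h^\ell\le K^{\ell(m-1)}\prod_{k=1}^mN_h(t_{k-1},t_k).
$$

*Proof.* Let $S$, with $v_h^*\in S\subseteq E_h$, be homogeneous for a ladder whose steps have length at most $\ell$. At most $m-1$ of these steps contain some $t_k$ in their interior. Each contributes a factor of at most $K^\ell$ to $|S|$.

The steps contained in $[t_{k-1},t_k]$, if there are any, cover an interval $[s,s']$. The product of their branching numbers is the number of depth-$s'$ ancestors of $S$ inside $v_s^*$. Each of these ancestors contains a different cell counted by $N_h(t_{k-1},t_k)$. Multiplying over $k$ proves the bound. ∎

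### 6.1. A Widening Valley

Partition $[0,1)^n$, $n\ge2$, into dyadic cubes, so that $K=2^n$. Consider the Lipschitz function

$$
f(x)=-x_1^4-\Big(\max_{i\ge2}x_i-x_1^2\Big)_+ .
$$

Its unique maximizer is $0$, and Assumption 1 holds with $\nu=2$ and $\rho=1/2$. We claim that

$$
d=\frac{2n+1}4,\qquad d_\circ=\frac34 .
$$

For $\delta<1$, the set $\{f\ge-\delta\}$ lies in the box $x_1\le\delta^{1/4}$, $x_i\le2\delta^{1/2}$. It contains the box $\delta^{1/4}/2\le x_1\le\delta^{1/4}$, $x_i\le\delta^{1/2}/4$. Hence $|E_h|$ has order $2^{3h/4}\cdot2^{(n-1)h/2}$, which gives $d$.

No other smoothness parameters give a smaller $d$. Indeed, $\rho<1/2$ violates Assumption 1 along the second axis. For $\rho\ge1/2$, the inner box gives $|E_h|=\Omega(2^{nh}\rho^{(2n-1)h/4})=\Omega(\rho^{-(2n+1)h/4})$.

To bound $d_\circ$, let $h$ be large, put $s=\lceil h/4\rceil$, and use the ladder $0,s,2s,h$. Every cell of $E_h$ contains a point with $x_1^4\le7\cdot2^{-h}$ and $x_i\le x_1^2+7\cdot2^{-h}$ for $i\ge2$. All coordinates of such a point are $O(2^{-s})$. If the point lies in $v_t^*$, then $x_i=O(2^{-2t}+2^{-h})$ for $i\ge2$. Therefore

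$$
N_h(0,s)=O(1),\qquad N_h(s,2s)=O(2^s),\qquad N_h(2s,h)=O(2^{h-2s}),
$$

with constants depending on $n$. Proposition 1 gives $d_\circ\le3/4$. Conversely, the $2^{h-s}$ cells inside $v_s^*$ that meet the first axis belong to $E_h$, include $v_h^*$, and are homogeneous for every ladder. Thus $d_\circ=3/4$.

For $\alpha=1/2$, the guaranteed regret improves from $\tilde O(\Lambda^{-4/(2n+3)})$ to $\Lambda^{-4/5+o(1)}$, for every $n\ge2$.

### 6.2. Plateaus Accumulating at the Optimum

The second example separates the algorithms themselves, as well as their bounds. Partition $[0,1)$ dyadically, with midpoints as representatives. Let $j_i=2^{2^i}$ and $I_i=[2^{-j_i},2^{1-j_i})$ for $i\ge1$. Set $f=-2^{-j_{i+1}}$ on $I_i$, and $f(x)=-x$ elsewhere. Assumption 1 holds with $\nu=1$ and $\rho=1/2$.

At depth $h=j_{i+1}$, the plateau $I_i$ contributes $2^{h-\sqrt h}$ cells to $E_h$. So $d=1$, the largest possible value.

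A side branch $[2^{-j},2^{1-j})$ with $j\le h$ contains a cell of $E_h$ only if $j\ge h-1$, or if $j=j_i$ and $h\le j_{i+1}+1$. There are at most four such branches. Hence $\bar u_h^\ell\le2^{4\ell}$, $d_\circ=0$, and $w_h^1\le(h+1)^4$. By Theorem 2, Algorithm 2 reaches regret $5\cdot2^{-H}$ once $\Lambda/J^2$ exceeds a constant times $H^5c_H$.

Now run MFDOO with the correct $(\nu,\rho)$ and with $f_z=f$. It always expands a leaf that maximizes the observed value plus a bonus, and the bonus decreases with depth. Let $h=j_{i+1}-2$. The representative of $v_h^*$ has value $-2^{-h-1}$, while every cell in $I_i$ has value $-2^{-h-2}$. So MFDOO expands all $2^{h-j_i}$ depth-$h$ cells of $I_i$ before it expands $v_h^*$. Until then, every evaluated point has regret at least $\epsilon=2^{-h-2}$.

If $c_h$ has order $2^{\alpha h}$, then along this sequence of accuracies MFDOO needs a budget of at least $\epsilon^{-1-\alpha+o(1)}$ to get below $\epsilon$. A budget of $\epsilon^{-\alpha}\,\mathrm{polylog}(1/\epsilon)$ suffices for Algorithm 2.

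## 7. Conclusion

Under the assumptions of Sen et al. (2018), the near-optimality dimension can be replaced by the homogeneous dimension, without knowledge of the smoothness or the bias. The improvement is at least polynomial whenever $d_\circ<d$, and the previous rates are retained otherwise. For each function, the new exponent is optimal among guarantees that extend to all functions whose near-optimal sets embed into its own with bounded distortion.

Two limitations remain. Corollary 1 determines the exponent, but not the subpolynomial factor for each class. Also, our results are theoretical, and we have not tested multiscale ranks on tuning tasks.

## A. Proofs of the Upper Bounds

**Lemma 1.** *Distinct cells of $A$ have distinct multiscale ranks. Moreover, each $v\in A$ belongs to a homogeneous subset of $\{a\in A:a\preceq v\}$ with shape $r(v)$.*

*Proof.* We prove two statements by downward induction on $k=m+1,\dots,1$.

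(a) Distinct cells of $A$ with the same depth-$t_{k-1}$ ancestor have distinct vectors $(r_k,\dots,r_m)$.

(b) Each $v\in A$ belongs to a homogeneous set $V_k(v)\subseteq\{a:a\preceq v\}$ with shape $(1,\dots,1,r_k(v),\dots,r_m(v))$. In particular, $V_k(v)$ lies inside the depth-$t_{k-1}$ ancestor of $v$.

For $k=m+1$, statement (a) is vacuous because $t_m=h$, and (b) holds with $V_{m+1}(v)=\{v\}$.

Assume both statements for $k+1$. Group the cells of $A$ by their depth-$t_{k-1}$ ancestor and their vector $(r_{k+1},\dots,r_m)$. By definition, $r_k(v)$ is the position of $v$ in its group. This proves (a) for $k$.

Let $a_1,\dots,a_q$, with $q=r_k(v)$ and $a_q=v$, be the first $q$ members of the group of $v$. By (a) for $k+1$, they have distinct depth-$t_k$ ancestors. The sets $V_{k+1}(a_i)$ therefore lie in distinct depth-$t_k$ cells, all inside one depth-$t_{k-1}$ cell, and they have the same shape. Their union is homogeneous with the required shape and contains $v$. Each of its members $a$ satisfies $a\preceq a_i\preceq v$ for some $i$. This proves (b) for $k$.

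The case $k=1$ is the lemma. ∎

**Lemma 2.** *Suppose that $v_h^*\in A$, that $A$ is evaluated with bias at most $\epsilon_h$, and that $B\ge w_h^\ell$. Then $v_h^*\in\mathrm{Select}_\ell(A,B)$.*

*Proof.* If $a\preceq v_h^*$, then Assumption 1 gives

$$
f(x_a)\ge f(x_{v_h^*})-2\epsilon_h\ge f^*-3\epsilon_h,
$$

so $a\in E_h$. The homogeneous set that Lemma 1 provides for $v_h^*$ thus lies in $E_h$ and contains $v_h^*$. It follows that $\prod_kr_k(v_h^*)\le u_h^\ell$.

Every multiscale rank is a shape for the $\ell$-ladder, so its entries are at most $K^\ell$. The ranks are distinct, so at most $Q_h^\ell(u_h^\ell)\le B$ cells have a rank product of at most $u_h^\ell$. All these cells are selected. ∎

**Proof of Theorem 1.** By Lemma 2 and induction, $v_h^*\in S_h$ for every $h<H$. Hence $v_H^*\in A_H$, and the returned point has value at least $f(x_{v_H^*})-2\epsilon_H\ge f^*-3\epsilon_H$. Evaluating $A_{h+1}$ costs at most $KB_hc_{h+1}$, and summing gives the cost bound. ∎

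**Proof of Theorem 2.** *Cost.* A cell of $S_{h,j}$ causes at most $K$ evaluations at $z[2^j]$ and one at $z[2^{j+1}]$. These cost at most $(K+2)2^j\le2K2^j$, and every evaluation in step 2 arises in this way. A nonzero width requires $h+1\le\Lambda$, and $\sum_{1\le i\le\Lambda}1/i\le J$. Step 2 therefore costs at most

$$
\sum_\ell\ \sum_{j=0}^{J-1}\ \sum_{h+1\le\Lambda}\frac{\omega_\ell\Lambda}{2J^2(h+1)}\le\frac\Lambda2 .
$$

There are at most $J$ finalists, so step 4 also costs at most $\Lambda/2$.

*Regret.* Let $j(h)=\lceil\log_2c_h\rceil$. This sequence is nondecreasing, $2^{j(h)}\le2c_h$, and $z[2^j]$ has bias at most $\epsilon_h$ whenever $j\ge j(h)$. Since $w_h^\ell$ is an integer, (3) implies

$$
B^\ell_{h,j}\ge w_h^\ell\ge1\qquad\text{for all }h<H\text{ and }j\le j(h+1).
\tag{4}
$$

In particular, $j(H)<J$.

Consider the run with step length $\ell$. We show by induction that $v_h^*\in S_{h,j(h+1)}$ for every $h<H$. For $h=0$ this follows from (4). For $h\ge1$, the induction hypothesis puts $v_h^*$ in $A_{h,j(h)}$. For each $j$ from $j(h)$ to $j(h+1)$, Lemma 2 and (4) show that $v_h^*\in A_{h,j}$ implies $v_h^*\in S_{h,j}$. Since $S_{h,j}\subseteq A_{h,j+1}$, the induction step follows.

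Thus $v_H^*$ is evaluated at $z[2^{j(H)}]$, whose bias is at most $\epsilon_H$. The finalist for that fidelity has regret at most $3\epsilon_H$. Finally, (3) gives $\Lambda/(2J)\ge c_H$, so step 4 adds at most $2\epsilon_H$ to the regret. ∎

## B. Proofs of the Lower Bounds

Both lower bounds use one construction. Let $S$ be a nonempty set of depth-$H$ cells, and let $U$ be the tree of their ancestors. Let $k(x)\le H$ be the depth of the deepest cell of $U$ containing $x$, and put

$$
G(x)=-\epsilon_{k(x)+1}.
$$

Choose one point in each of the $K^2|S|$ depth-$(H+2)$ descendants of $S$, and call the set of chosen points $Y$. For $y\in Y$, let $k_y(x)$ be the depth of the deepest cell containing both $x$ and $y$, with $k_y(y)=\infty$ and $\epsilon_\infty=0$. Define

$$
g^y(x)=\max\{G(x),-\epsilon_{k_y(x)}\}.
$$

The function $g^y$ has the unique maximizer $y$, with value $0$, and it satisfies Assumption 1.

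If $k_y(x)\le H+1$, then $k(x)\ge\min\{k_y(x),H\}\ge k_y(x)-1$, so $g^y(x)=G(x)$. Hence $g^y$ differs from $G$ only on the depth-$(H+2)$ cell of $y$, and there by at most $\epsilon_{H+1}$. The following approximations therefore obey the bias function:

$$
g^y_z=\begin{cases}G&\text{if }\zeta(z)\ge\epsilon_{H+1},\\ g^y&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *(a) For every randomized algorithm with $\Lambda\le c_{H+1}|S|$, there is $y\in Y$ such that $\Pr(R_\Lambda\ge\epsilon_{H+1})\ge1/2$ on $g^y$.*

*(b) If $h\ge\kappa$ and $a\in E_h(g^y)$, then the depth-$(h-\kappa)$ ancestor of $a$ belongs to $U$ when $h\le H+\kappa$, and contains $y$ when $h>H+\kappa$.*

*Proof.* (a) Fix the algorithm's random seed and answer all queries with $G$. A query with $\zeta(z)<\epsilon_{H+1}$ costs at least $c_{H+1}$, so there are at most $|S|$ such queries. Together with the recommendation, they meet at most $|S|+1$ cells of depth $H+2$.

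Draw $y$ uniformly from $Y$. Since $|Y|\ge4|S|$, its depth-$(H+2)$ cell avoids all these points with probability at least $1/2$. In that case the run on $g^y$ is identical to the run on $G$, and the recommendation has value at most $-\epsilon_{H+1}$. Averaging over the seed and then fixing a suitable $y$ proves (a).

(b) Let $T$ consist of $U$ and all cells containing $y$. It agrees with $U$ up to depth $H$, and its deeper cells contain $y$. Let $k$ be the depth of the deepest ancestor of $a$ in $T$. If $k<h$, then $g^y\le-\epsilon_{k+1}$ throughout $a$. Since $a\in E_h(g^y)$, this forces $\epsilon_{k+1}\le3\epsilon_h$, and so $h-k\le\kappa$. In all cases, the depth-$(h-\kappa)$ ancestor of $a$ belongs to $T$. ∎

**Proof of Theorem 3.** Let $S$ attain $\bar u_H^\ell(f)$. By Lemma 3(a), it suffices to show that $g^y\in\mathcal C_{\ell+\kappa}(f)$ for every $y\in Y$.

Let $s_y\in S$ be the cell containing $y$. If $S$ has shape $(b_1,\dots,b_m)$, numbering the branches in each step identifies $S$ with $\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_m}$. A translation of this group gives a bijection $\sigma:S\to S$ with $\sigma(s_y)=v_H^*$. It preserves the first coordinate in which two cells differ, and that coordinate determines the step in which they separate. Hence

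$$
|\sigma(s)\wedge\sigma(s')-s\wedge s'|\le\ell\qquad(s,s'\in S).
\tag{5}
$$

Suppose first that $h\le H+\kappa$, and set $h'=\min\{h,H\}$. By Lemma 3(b), for each $a\in E_h(g^y)$ we can choose $s(a)\in S$ having the same ancestor as $a$ at depth $\max\{h-\kappa,0\}$. For the optimal cell of $g^y$, choose $s_y$. Let $\varphi(a)$ be the depth-$h'$ ancestor of $\sigma(s(a))$. It belongs to $E_{h'}(f)$ because it contains a cell of $E_H(f)$. The optimal cell is sent to $v_{h'}^*$.

If $a\wedge b<h-\kappa$, then $\min\{h',s(a)\wedge s(b)\}=a\wedge b$. Otherwise, both numbers lie in $[h-\kappa,h]$. They therefore always differ by at most $\kappa$. Since

$$
\varphi(a)\wedge\varphi(b)=\min\{h',\sigma(s(a))\wedge\sigma(s(b))\},
$$

inequality (5) gives $|\varphi(a)\wedge\varphi(b)-a\wedge b|\le\ell+\kappa$.

If $h>H+\kappa$, Lemma 3(b) gives $a\wedge b\ge h-\kappa$ for all $a,b\in E_h(g^y)$. Take $h'=h$ and send every cell to $v_h^*$. ∎

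**Proof of Theorem 4.** For each cell whose depth is a multiple of $\ell$, label its descendants $\ell$ levels below by $1,\dots,K^\ell$. A depth-$H$ cell is then a sequence of $m$ labels. Let $S$ consist of the sequences with product at most $W$, so that $|S|=Q_H^\ell(W)$. By Lemma 3(a), it remains to show that $u_h^\ell(g^y)\le K^\kappa W$.

Let $V\subseteq E_h(g^y)$ be homogeneous for the $\ell$-ladder, with shape $(b_1,b_2,\dots)$. If $h\le\kappa$, then $|V|\le K^\kappa$ trivially. If $h>H+\kappa$, the same follows from Lemma 3(b).

Otherwise, choose $k$ with $k\ell<h-\kappa\le(k+1)\ell\le H$. Each depth-$k\ell$ ancestor of $V$ contains $q=|V|/(b_1\cdots b_k)$ members of $V$. By Lemma 3(b), it contains at least $q/K^\kappa$ cells of $U$ at depth $h-\kappa$. It therefore contains at least that many at depth $(k+1)\ell$.

Descend from the root for $k$ steps, each time taking the largest label among the ancestors of $V$. Then take the largest label available in $U$. The resulting cell of $U$ has labels at least $b_1,\dots,b_k,q/K^\kappa$, respectively. The product of its labels is at most $W$, because it is an ancestor of a member of $S$. Hence $|V|/K^\kappa\le W$. ∎

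## C. Proof of Corollary 1

We first show that the embeddings of Definition 4 nearly preserve homogeneous sets.

**Lemma 4.** *If $g\in\mathcal C_L(f)$ and $2L<\ell<\infty$, then*

$$
u_h^\ell(g)\le K^{2L\lceil h/\ell\rceil}\max_{h'\le h+L}\bar u_{h'}^{\,\ell+2L}(f).
$$

*Proof.* The case $h=0$ is trivial. Otherwise, let $V$ attain $u_h^\ell(g)$, with ladder $t_0,\dots,t_m$ and shape $(b_1,\dots,b_m)$.

Thin $V$ from the root downward. Below each retained depth-$t_{k-1}$ cell, retain exactly $\lceil b_k/K^{2L}\rceil$ of its $b_k$ depth-$t_k$ branches, including the optimal branch if it is present. If more than one is retained, choose them with distinct ancestors at depth $t_k-2L$. This is possible because each such ancestor contains at most $K^{2L}$ branches.

The result is a homogeneous set $V'$ that contains the optimal cell of $g$, with $|V'|\ge K^{-2Lm}|V|$. If $|V'|=1$, we are done. Otherwise, let $\varphi$ and $h'$ be as in Definition 4. If $a,b\in V'$ separate in step $k$, then $t_{k-1}\le a\wedge b<t_k-2L$, and so

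$$
t_{k-1}-L\le\varphi(a)\wedge\varphi(b)<t_k-L.
\tag{6}
$$

Since $h-L\le h'$, the map $\varphi$ is injective on $V'$.

Consider the ladder $0,\ t_1-L,\ \dots,\ t_{m-1}-L,\ h'$, whose steps have length at most $\ell+2L$. By (6), for $1\le k<m$, two images have the same ancestor at depth $t_k-L$ exactly when their preimages have the same ancestor at depth $t_k$. So $\varphi(V')$ is homogeneous for this ladder. It lies in $E_{h'}(f)$ and contains $v_{h'}^*$, which gives $|V'|\le\bar u_{h'}^{\,\ell+2L}(f)$. ∎

**Proof of Corollary 1.** (i) Choose $\eta>0$ with $\theta'=d_\circ+\alpha+3\eta<\theta$. Then choose $\ell>2L$ so large that

$$
\big(K^{2L}(1+\ell\log K)\big)^{1/\ell}\le\rho^{-\eta}.
$$

By Definition 3 and monotonicity in $\ell$, we have $\bar u_h^{\,\ell+2L}(f)=O(\rho^{-(d_\circ+\eta)h})$. Lemma 4 and (2) then give $w_h^\ell(g)=O(\rho^{-(d_\circ+2\eta)h})$, uniformly over $g\in\mathcal C_L(f)$. With Assumption 2, this yields

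$$
(h+1)\,c_{h+1}\,w_h^\ell(g)\le M\rho^{-\theta'h}
$$

for a constant $M$. For large $\Lambda$, apply Theorem 2 with the largest $H$ such that $8KJ^2M\rho^{-\theta'H}\le\omega_\ell\Lambda$. We obtain

$$
R_\Lambda=O\big((\Lambda/J^2)^{-1/\theta'}\big)=O(\Lambda^{-1/\theta}).
$$

(ii) Choose $\theta'$ with $\theta<\theta'<d_\circ+\alpha$. By Definition 3 and the lower bound on $c_h$, there is a finite $\ell$ such that

$$
\Lambda_H:=c_{H+1}\bar u_H^\ell(f)\ge\rho^{-\theta'H}
$$

for infinitely many $H$. By Theorem 3, every algorithm with budget $\Lambda_H$ has worst-case expected regret at least $\nu\rho^{H+1}/2$ on $\mathcal C_{\ell+\kappa}(f)$. Along this sequence,

$$
\Lambda_H^{1/\theta}\cdot\frac{\nu\rho^{H+1}}2\ \ge\ \frac{\nu\rho}2\,\rho^{-(\theta'/\theta-1)H}\ \longrightarrow\ \infty .
$$

So the worst-case expected regret is not $O(\Lambda^{-1/\theta})$, and we may take $L=\ell+\kappa$. ∎
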